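\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\done}{\hfill$\Box$}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Single-Letter Epsilon-Capacity for Finite-Input Mixed Channels with Observed or Zero-Entropy Stationary States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the single-letter formulas of Yagi and Nomura and of Yagi, Han and Nomura for the $\varepsilon$-capacity of mixed memoryless channels, the component channel is drawn once and then stays fixed. This paper lets the component vary according to a stationary state process unknown to the encoder. The input alphabet is finite, the output and state alphabets are standard Borel, and a cost constraint is allowed. If the receiver observes the state, or if the state process has zero entropy, the $\varepsilon$-capacity is given for every $\varepsilon\in[0,1)$ by a single-letter formula that contains both earlier ones. The formula involves the eigenvalues of the state process, and the ergodic decomposition alone gives a wrong value in general. The same formula holds for almost periodic channels with an arbitrarily distributed phase. For hidden finite-valued stationary states of any entropy, its block versions give upper and lower bounds which imply the strong converse under weak mixing. The converse proof replaces the partition of a code into types by a partition that works for all state sequences at once.
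\end{abstract}

\section{Introduction}

The $\varepsilon$-capacity of a channel is the largest rate at which one can communicate with an asymptotic error probability of at most $\varepsilon$. It does not depend on $\varepsilon$ for a discrete memoryless channel, but it can do so for a \emph{mixed channel}, whose law is an average of memoryless laws \cite{Jacobs,Ahlswede68,Han}. The general formula of Verd\'u and Han \cite{VH} applies to such channels, at the price of an optimization over all sequences of $n$-letter input distributions. The information-quantile formulas for stationary channels \cite{Winkelbauer,Kieffer,GO} likewise optimize over input processes.

Yagi and Nomura \cite{YN} found a single-letter formula for a countable mixture of stationary memoryless channels $W_s$ with a finite input alphabet. If $S$ denotes the randomly chosen index, it reads
\begin{align}
C(\varepsilon)=\max_{P}\,\sup\big\{R \,\big|\, \Pr[I(P,W_S)\le R]\le\varepsilon\big\}. \label{eq:YN}
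\end{align}
Yagi, Han and Nomura \cite{YHN} proved \eqref{eq:YN} for arbitrary mixtures with finite alphabets, and Han and Yagi \cite{HY} have recently studied the multiple-access version. In these works the state $S$ is constant in time.

Less is known when the state varies. Ahlswede's paper \cite{Ahlswede68}, which contains the case $\varepsilon=0$ of \eqref{eq:YN}, also treats almost periodic channels with a random phase. It determines their capacity and shows that the strong converse fails. Dorlas and Morgan \cite{DM} considered $\varepsilon>0$ for a finite period and a uniform phase (see Remark \ref{rem:DM}). Tomamichel and Tan \cite{TT} found the $\varepsilon$-capacity for a general finite-valued state process known to \emph{both} terminals. They note that their result covers an uninformed encoder if all the channels $W_s$ share an optimal input distribution.

This paper determines the $\varepsilon$-capacity with an uninformed encoder, for a finite input alphabet and an arbitrary stationary state process. The one further assumption is that revealing the state to the receiver adds only $o(n)$ to the mutual information of independent inputs. This holds if the receiver already observes the state, and also if the state process has zero entropy, as a constant state does. In the resulting formula (Theorem \ref{th:main}), the distribution $P$ in \eqref{eq:YN} is replaced by a function on a compact group built from the eigenvalues of the state process. The formula extends to almost periodic channels with any phase distribution (Theorem \ref{th:ap}). Both results rest on the fact that, under the same assumption, independent input letters are optimal for every state process (Theorem \ref{th:general}). For finite-valued stationary states, we also give block bounds that need no such assumption (Theorem \ref{th:hidden}).

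The main difficulty lies in the converse. The proofs in \cite{YN,YHN} classify codewords by their types. With a varying state, what matters is the joint type of the codeword and the state sequence. A classification by joint types depends on the state, and so leads to the bound for an informed encoder. We instead classify the codewords by their letters at a few fixed positions. This device is the wringing technique of Dueck \cite{Dueck} and Ahlswede \cite{Ahlswede82}, in the pairwise form due to Montanari \cite{Montanari} and to Raghavendra and Tan \cite{RT}. Here it makes the information density concentrate for every state sequence.

\section{Preliminaries}

\subsection{Codes and $\varepsilon$-Capacity}

Throughout, the input alphabet $\cX$ is finite, and $\PX$ is the set of distributions on it. Logarithms are natural, and we put
\[
d:=|\cX|,\qquad L:=\log d,\qquad b:=L+2 .
\]
The output alphabet $\mathcal{Y}$ is a standard Borel space.\footnote{This loses nothing for the countable mixtures of \cite{YN}. There, an output letter may be replaced by the list of the densities of all $W_s(\cdot|x)$ with respect to one dominating measure, which is a sufficient statistic in $\mathbb{R}^{\mathbb{N}}$.} We fix a cost function $c:\cX\to\mathbb{R}$, a cheapest letter $x_0$ and a level $\Gamma>c(x_0)$, and write $c(P):=\sum_xP(x)c(x)$. Every codeword must satisfy $\sum_{i=1}^nc(x_i)\le n\Gamma$. The choice $c\equiv0$, $\Gamma=1$ removes the constraint. The excluded value $\Gamma=c(x_0)$ is the unconstrained problem on a smaller alphabet.

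\begin{definition}
Let $\varepsilon\in[0,1)$. A rate $R$ is \emph{$\varepsilon$-achievable} if there are codes of length $n$, size $M_n$ and average error probability $\varepsilon_n$ with $\limsup_n\varepsilon_n\le\varepsilon$ and $\liminf_n\frac1n\log M_n\ge R$. The supremum of these rates is the \emph{$\varepsilon$-capacity} $C(\varepsilon)$. We say that the \emph{strong converse} holds if $C(\varepsilon)$ is constant on $[0,1)$. \done
\end{definition}

For a bounded random variable $Z$ we write
\[
q_\varepsilon(Z):=\sup\{R\mid\Pr[Z\le R]\le\varepsilon\}=\max\{R\mid\Pr[Z<R]\le\varepsilon\}.
\]
The mutual information $I(P,V)$ of a channel $V$ with input distribution $P$ lies in $[0,L]$ and is concave in $P$. The total variation distance, normalized to lie in $[0,1]$, is denoted by $\|\cdot\|$, and the binary entropy function by $h$. The following continuity bound is standard.

\begin{lemma}\label{lem:cont}
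If $\|P-P'\|\le t$, then $|I(P,V)-I(P',V)|\le b\sqrt t$. If $\|V(\cdot|x)-V'(\cdot|x)\|\le t$ for all $x$, then $|I(P,V)-I(P,V')|\le b\sqrt t$.
\end{lemma}
(Proof)~~See Appendix \ref{app:basic}. \done

\subsection{Mixed Channel with Time-Varying Components}

Let $W_s:\cX\to\mathcal{Y}$ be a channel depending measurably on a state $s$ in a standard Borel space $\mathcal{S}$. Let $\vect{S}=(S_i)$ be an $\mathcal{S}$-valued process independent of the message. We study the mixed channel $\vect{W}=\{W^n\}$ given by
\begin{align}
W^n(\cdot|\vect{x}):=\E\big[W_{S_1}(\cdot|x_1)\times\cdots\times W_{S_n}(\cdot|x_n)\big]. \label{eq:model}
\end{align}
The case $S_1=S_2=\cdots$ is the model of \cite{YN,YHN}. The encoder has neither state information nor feedback. Any state information at the receiver is regarded as part of the output.

\begin{definition}
The channel $\vect{W}$ is \emph{state-insensitive} if $\sup I(X^n;S^n|Y^n)=o(n)$, where the supremum is over inputs with independent letters $X_1,\dots,X_n$. \done
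\end{definition}

Since $I(X^n;S^n|Y^n)=I(X^n;Y^nS^n)-I(X^n;Y^n)$, this is the assumption described in the Introduction.

\begin{definition}\label{def:ap}
Let $\Theta$ be a compact metric space, and let $G$ be a compact metrizable abelian group with an element $a$ whose powers are dense. The channel $\vect{W}$ is \emph{almost periodic} if $\mathcal{S}=\Theta\times G$, the rows of $W_{\theta,g}$ are continuous in $(\theta,g)$ in total variation, and $S_i=(\theta,a^i)$, where $\theta\in\Theta$ has an arbitrary distribution. \done
\end{definition}

An almost periodic sequence of stochastic matrices has the form $(W_{a^i})$ for such a group and a continuous map $g\mapsto W_g$. A random phase, as in \cite{Ahlswede68}, corresponds to $\Theta=G$ and $W_{\theta,g}=W_{\theta g}$. Such a channel need not be stationary.

\begin{lemma}\label{lem:ins}
The channel $\vect{W}$ is state-insensitive in each of the following cases.
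\begin{itemize}
\item[(a)] $S_i$ is a function of $Y_i$.
\item[(b)] $\vect{S}$ is stationary, and there is a measurable map $\zeta$ such that $\zeta(S_i)$ is a function of $Y_i$ and
\[
H\big(\kappa(S_1),\dots,\kappa(S_n)\,\big|\,\zeta(S_1),\dots,\zeta(S_n)\big)=o(n)
\]
for every finite-valued measurable map $\kappa$.
\item[(c)] $\vect{W}$ is almost periodic.
\end{itemize}
\end{lemma}
(Proof)~~See Appendix \ref{app:basic}. \done

With a constant $\zeta$, case (b) says that $\vect{S}$ has zero entropy. It includes every state that is constant in time.

\section{Main Theorems}

\subsection{Stationary State Processes}

Let $\vect{S}$ be stationary. We realize it on $\mathcal{S}^{\mathbb{Z}}$ with the shift $T$. For a complex number $\lambda$ of modulus one, define
\begin{align}
A_\lambda(P):=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\lambda^{-i}I(P,W_{S_i}).
\end{align}
By the mean ergodic theorem \cite{Walters}, the limit exists in $L^2$ and is the orthogonal projection of $I(P,W_{S_0})$ on the eigenspace $\{f\mid f\circ T=\lambda f\}$. In particular, $A_1(P)$ is the mean of $I(P,W_{S_0})$ over the ergodic component in force.

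Let $\Lambda$ consist of $1$ and of all $\lambda$ such that $A_\lambda(P)\neq0$ for some $P$. This set is countable, because the eigenspaces are orthogonal and $L^2$ is separable. Regard $a:=(\lambda)_{\lambda\in\Lambda}$ as a point of a product of unit circles, and let $G$ be the closure of $\{a^i\mid i\in\mathbb{Z}\}$. This is a compact metrizable group, and $dg$ denotes its Haar probability measure. For $g=(g_\lambda)\in G$ define the random variable
\begin{align}
J(g,P):=\sum_{\lambda\in\Lambda}g_\lambda A_\lambda(P), \label{eq:J}
\end{align}
where the orthogonal series converges in $L^2(\Pr\times dg)$.

\begin{lemma}\label{lem:J}
There is a jointly measurable version of $J$ which, for every realization and every $g$, takes values in $[0,L]$, is concave in $P$, and satisfies $|J(g,P)-J(g,P')|\le b\|P-P'\|^{1/2}$.
\end{lemma}
(Proof)~~See Appendix \ref{app:spectral}. \done

A \emph{schedule} is a measurable map $p:G\to\PX$ with $\int c(p(g))\,dg\le\Gamma$. A continuous schedule tells the encoder to draw the $i$-th letter from $p(a^i)$. We put
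\[
J[p]:=\int_GJ(g,p(g))\,dg .
\]
By Lemma \ref{lem:J} and Jensen's inequality, every realization satisfies
\begin{align}
|J[p]-J[p']|\le b\Big(\int_G\|p(g)-p'(g)\|\,dg\Big)^{1/2}. \label{eq:Jcont}
\end{align}

\begin{theorem}\label{th:main}
Let $|\cX|<\infty$, let $\vect{S}$ be stationary, and let $\vect{W}$ be state-insensitive. Then, for every $\varepsilon\in[0,1)$,
\begin{align}
C(\varepsilon)=\max_p\,\sup\Big\{R\ \Big|\ \Pr\Big[\int_GJ(g,p(g))\,dg\le R\Big]\le\varepsilon\Big\}, \label{eq:main}
\end{align}
where the maximum is over all schedules and is attained.
\end{theorem}
(Proof)~~See Sect.\ \ref{sec:proofs}. \done

The channel enters \eqref{eq:main} only through the one-letter quantities $I(P,W_s)$, and no optimization over blocks remains. If $G$ has finite order $K$, the optimization is finite-dimensional: a schedule is a list $P_1,\dots,P_K$, and $J[p]=\frac1K\sum_{j=1}^K\E[I(P_j,W_{S_j})\mid\mathcal{I}_K]$, where $\mathcal{I}_K$ is the $\sigma$-field of $T^K$-invariant events. The case $K=1$ gives the following.

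\begin{corollary}\label{cor:const}
Under the assumptions of Theorem \ref{th:main}, if $\Lambda=\{1\}$, then
\begin{align}
C(\varepsilon)=\max_{P:\,c(P)\le\Gamma}q_\varepsilon\big(A_1(P)\big). \label{eq:const}
\end{align}
\end{corollary}

For a constant state $S$ we have $\Lambda=\{1\}$ and $A_1(P)=I(P,W_S)$. Thus \eqref{eq:const} contains \cite[Theorems 1 and 2]{YN} and \cite[Theorem 1]{YHN}. One might expect \eqref{eq:const} to hold for every stationary state. Examples \ref{ex:per} and \ref{ex:rot} below show that it does not, although it is always correct at $\varepsilon=0$.

\begin{corollary}\label{cor:ends}
Under the assumptions of Theorem \ref{th:main},
\begin{align}
C(0)=\max_{P:\,c(P)\le\Gamma}\essinf A_1(P). \label{eq:zero}
\end{align}
If there is no cost constraint, then also
\begin{align}
\lim_{\varepsilon\uparrow1}C(\varepsilon)=\esssup\int_G\max_PJ(g,P)\,dg, \label{eq:one}
\end{align}
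and the strong converse holds if and only if the right-hand sides of \eqref{eq:zero} and \eqref{eq:one} are equal.
\end{corollary}
(Proof)~~See Appendix \ref{app:ends}. \done

\subsection{Almost Periodic Channels with a Random Phase}

\begin{theorem}\label{th:ap}
Let $|\cX|<\infty$ and let $\vect{W}$ be almost periodic. Then \eqref{eq:main} holds for every $\varepsilon\in[0,1)$, with $G$ as in Definition \ref{def:ap} and $J(g,P):=I(P,W_{\theta,g})$.
\end{theorem}
(Proof)~~See Sect.\ \ref{sec:proofs}. \done

The next two examples have no cost constraint. Their state processes are stationary and ergodic, so the right-hand side of \eqref{eq:const} does not depend on $\varepsilon$.

\begin{example}\label{ex:per}
Split $\cX$ into $K\ge2$ sets $\cX_0,\dots,\cX_{K-1}$ of $N\ge2$ letters each. Let $E_s$ be the channel that delivers the letters of $\cX_s$ unchanged and maps all other letters to an erasure symbol $e_s$. At time $i$ the channel is $E_{\theta+i}$, where $\theta$ is uniform and indices are taken modulo $K$. Put $\psi(\alpha):=h(\alpha)+\alpha\log N$. This function is concave and has its maximum at $N/(N+1)$. We have $I(P,E_s)\le\psi(P(\cX_s))$, with equality if $P$ is uniform within $\cX_s$.

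For a schedule $p$, let $\alpha_\theta:=\frac1K\sum_gp(g)(\cX_{\theta+g})$. These numbers sum to one, and $J[p]\le\psi(\alpha_\theta)$. Conversely, every probability vector $(\alpha_\theta)$ is attained with equality by taking $p(g)(\cX_{\theta+g})=\alpha_\theta$. At least $\lceil K(1-\varepsilon)\rceil$ phases must support the rate, so
\[
C(\varepsilon)=\psi\Big(\min\Big\{\frac1{\lceil K(1-\varepsilon)\rceil},\frac N{N+1}\Big\}\Big).
\]
The right-hand side of \eqref{eq:const} is $\psi(1/K)$, which is strictly smaller for all $\varepsilon\ge1/K$. \done
\end{example}

\begin{example}\label{ex:rot}
Take $E_0,E_1$ from Example \ref{ex:per} with $K=2$. Let $S_i=\theta+i\alpha \bmod 1$, with $\theta$ uniform and $\alpha$ irrational, and let
\[
W_s=\tfrac12(1+\cos2\pi s)E_0+\tfrac12(1-\cos2\pi s)E_1 .
\]
The outputs of $E_0$ and $E_1$ are disjoint. Hence $I(P,W_s)=I_+(P)+I_-(P)\cos2\pi s$, where $I_\pm(P):=\frac12(I(P,E_0)\pm I(P,E_1))$. With $z:=\int_0^1e^{2\pi\mathrm{i}g}I_-(p(g))\,dg$, we get
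\[
J[p]=\int_0^1I_+(p(g))\,dg+\mathrm{Re}(e^{2\pi\mathrm{i}\theta}z),\qquad
q_\varepsilon(J[p])=\int_0^1I_+(p(g))\,dg-|z|\cos\pi\varepsilon .
\]
For $\varepsilon\le1/2$ a constant schedule, which has $z=0$, is optimal. For $\varepsilon>1/2$ we may replace $|z|$ by $\mathrm{Re}\,z$, since translating $p$ rotates $z$. The maximization can then be done for each $g$ separately. Using $\max_\beta\{h(\beta)+\beta x+(1-\beta)y\}=\log(e^x+e^y)$, we obtain
\[
C(\varepsilon)=\frac12\log N+\int_0^1\log\Big(2\cosh\Big(\frac{t_\varepsilon\log N}{2}\cos2\pi g\Big)\Big)dg,\qquad t_\varepsilon:=\max\{0,-\cos\pi\varepsilon\}.
\]
Thus $C(\varepsilon)$ is strictly increasing on $[1/2,1)$, although every power of the shift is ergodic. \done
\end{example}

\begin{remark}\label{rem:DM}
For period $K$ and a uniform phase, Theorem \ref{th:ap} maximizes the \emph{minimum} of the rates of $r=\lceil K(1-\varepsilon)\rceil$ phases. The scale of capacities stated in \cite[Theorem IV.1]{DM} maximizes their \emph{average}, which is in general only an upper bound. For instance, let $K=3$ and $r=2$, let $E_0$ and $E_1$ deliver disjoint sets of $N^2$ and $N$ letters, and let $E_2$ be useless. Any two phases compete in one time slot out of three. If the larger set has weight $\beta$ in that slot, their best rates are $\frac{1+2\beta}3\log N+O(1)$ and $\frac{3-\beta}3\log N+O(1)$. The best minimum has coefficient $7/9$, while the best average has coefficient $5/6$. \done
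\end{remark}

\subsection{An Expression for Arbitrary State Processes}

Call $\vect{P}=(P_1,\dots,P_n)\in\PX^n$ \emph{admissible} if $\sum_ic(P_i)\le n\Gamma$. Given random channels $V_1,V_2,\dots$, define
\begin{align}
I_n(\vect{P})&:=\frac1n\sum_{i=1}^nI(P_i,V_i),\qquad
F_n(R):=\inf_{\vect{P}\text{ admissible}}\Pr[I_n(\vect{P})<R], \label{eq:Fn}\\
C^*(\varepsilon)&:=\sup\Big\{R\ \Big|\ \limsup_{n\to\infty}F_n(R)\le\varepsilon\Big\}\in[0,L]. \label{eq:Cstar}
\end{align}

\begin{theorem}\label{th:general}
Let $|\cX|<\infty$ and let $\vect{W}$ be state-insensitive. The state process need not be stationary. Then $C(\varepsilon)=C^*(\varepsilon)$ for every $\varepsilon\in[0,1)$, where $V_i=W_{S_i}$.
\end{theorem}
(Proof)~~See Sect.\ \ref{sec:proofs}. \done

By Lemma \ref{lem:ins}(a), this removes the assumption of a common optimal input from \cite[Remark 1]{TT}.

\subsection{Hidden States of Positive Entropy}

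Let $\mathcal{S}$ now be finite, and let $\vect{S}$ be stationary with entropy rate $\bar H$. If $\bar H>0$, state-insensitivity cannot be dropped from Theorem \ref{th:main}. Indeed, let $\cX=\mathcal{Y}=\mathcal{S}$ be a cyclic group and let $Y_i=X_i+S_i$, without a cost constraint. The right-hand side of \eqref{eq:main} equals $L$, whereas Fano's inequality gives $C(0)\le L-\bar H$. Therefore \eqref{eq:main} holds for all channels driven by $\vect{S}$ if and only if $\bar H=0$.

The formula can nevertheless be applied to blocks. Let $\mathcal{T}:=\bigcap_m\sigma(S_m,S_{m+1},\dots)$. For $k\ge1$, let $\rho_j$ be the conditional distribution of the block $\tilde S_j:=(S_{(j-1)k+1},\dots,S_{jk})$ given $\mathcal{T}$. The process $(\rho_j)$ is stationary because $\mathcal{T}$ is shift-invariant. To a state $\rho$ we attach the channel
\[
\sum_{s_1,\dots,s_k}\rho(s_1,\dots,s_k)\,W_{s_1}\times\cdots\times W_{s_k},
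\]
with input alphabet $\cX^k$ and cost $\frac1k\sum_ic(x_i)$. Let $kC_k(\varepsilon)$ be the right-hand side of \eqref{eq:main} for these channels and the process $(\rho_j)$. Put $\eta_k:=\frac1kH(S^k)-\bar H$, which tends to zero.

\begin{theorem}\label{th:hidden}
Let $\cX$ and $\mathcal{S}$ be finite and let $\vect{S}$ be stationary. For all $k\ge1$, $\varepsilon\in[0,1)$ and $\delta\in(0,1-\varepsilon)$,
\begin{align}
C_k(\varepsilon)\le C(\varepsilon)\le C_k(\varepsilon+\delta)+\eta_k/\delta . \label{eq:sandwich}
\end{align}
In particular, $C_k(\varepsilon)\to C(\varepsilon)$ at every continuity point $\varepsilon\in(0,1)$ of $C$. If $\vect{S}$ is weakly mixing, that is, if every eigenfunction of $T$ is constant, then the strong converse holds.
\end{theorem}
(Proof)~~See Sect.\ \ref{sec:hidden}. \done

\section{One-Shot Error Bounds for Time-Varying Mixtures}\label{sec:oneshot}

In this section $n$ is fixed and the distribution of $S^n$ is arbitrary. Let $\Xi$ be an auxiliary random variable in a standard Borel space, jointly distributed with $S^n$. The pair $(S^n,\Xi)$ is independent of the input, and $Y^n$ is independent of $\Xi$ given $(X^n,S^n)$. We use \eqref{eq:Fn} and \eqref{eq:Cstar} with
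\[
V_i:=\E[W_{S_i}\mid\Xi],
\]
and define
\[
\tau_n:=\frac1{n^2}\sum_{i\ne j}I(S_i;S_j|\Xi),\qquad
D_n:=\E\, D\Big(P_{S^n|\Xi}\,\Big\|\,\prod_iP_{S_i|\Xi}\Big),\qquad
\Delta_n:=\sup I(X^n;\Xi|Y^n).
\]
The supremum is again over inputs with independent letters. Theorems \ref{th:main}--\ref{th:general} use only $\Xi=S^n$, for which $V_i=W_{S_i}$ and $\tau_n=D_n=0$.

We begin with the known lemma that takes the place of the partition into types.

\begin{lemma}[cf.\ \cite{Montanari,RT}]\label{lem:pin}
For every random sequence $X^n\in\cX^n$ and every integer $r\ge1$, there is a function $U$ of $X^n$ with at most $d^r$ values such that $n^{-2}\sum_{i\neq j}I(X_i;X_j|U)\le L/r$.
\end{lemma}
(Proof)~~See Appendix \ref{app:oneshot}. \done

Given an input $X^n$ and a function $U$ of it, let $P_i^u$ be the distribution of $X_i$ given $U=u$. Put $\vect{P}^u:=(P_1^u,\dots,P_n^u)$ and
\begin{align}
Z_i:=\log\frac{dV_i(\cdot|X_i)}{d(P_i^UV_i)}(Y_i)=\log\frac{P_{X_i|Y_iU\Xi}(X_i|Y_i,U,\Xi)}{P_i^U(X_i)}, \label{eq:Z}
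\end{align}
where $PV$ denotes the output distribution of $V$ under the input $P$.

\begin{lemma}\label{lem:var}
If $n^{-2}\sum_{i\ne j}I(X_i;X_j|U)\le\sigma$, then
\[
\E\Big[\Big(\frac1n\sum_iZ_i-I_n(\vect{P}^U)\Big)^2\Big]\le v_n(\sigma):=6\sqrt d\,\Big(\frac1n+(\sigma+\tau_n)^{1/4}\Big).
\]
\end{lemma}
(Proof)~~See Appendix \ref{app:oneshot}. \done

We shall also use the following implication, valid for $x>0$:
\begin{align}
\E e^{-B}\le1\quad\Longrightarrow\quad\Pr[B>x]\le(\E B+1)/x . \label{eq:markov}
\end{align}
It is Markov's inequality for the positive random variable $B+e^{-B}$.

The next bound is a form of the meta converse \cite{HN,PPV}. As in \cite{YN}, the reference output distribution depends on the component.

\begin{lemma}[Converse Bound]\label{lem:conv}
Every code of length $n$, size $M=e^{nR}$ and error probability $\varepsilon_n$ satisfies, for all $\gamma,\gamma'>0$ and all integers $r\ge1$,
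\[
\varepsilon_n\ge F_n(R-2\gamma-\gamma')-\frac{v_n(L/r)}{\gamma^2}-\frac{D_n+1}{n\gamma'}-d^re^{-n\gamma}.
\]
\end{lemma}
(Proof)~~We may assume $D_n<\infty$. Let $X^n$ be the codeword of a uniform message, and choose $U$ by Lemma \ref{lem:pin}. Each $\vect{P}^u$ is admissible, because each codeword meets the cost constraint.

Let $W^n_\Xi(\cdot|\vect{x})$ be the distribution of $Y^n$ given $\Xi$ and the input $\vect{x}$. By data processing, its divergence from $\prod_iV_i(\cdot|x_i)$ has expectation at most $D_n$. Hence
\[
B:=\log\frac{dW^n_\Xi(\cdot|X^n)}{d\prod_iV_i(\cdot|X_i)}(Y^n)
\]
is well defined, $\E B\le D_n$ and $\E e^{-B}\le1$. The sum $B+\sum_iZ_i$ is the log-likelihood ratio of $W_\Xi^n(\cdot|X^n)$ against $Q^U$, where $Q^u:=\prod_iP_i^uV_i$. Let $\mathcal{D}_m$ be the decoding region of message $m$, and let $u(m)$ be the value of $U$ at its codeword. A change of measure gives
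\[
\Pr\Big[\text{correct decoding},\ B+\sum_iZ_i\le n(R-\gamma)\Big]
\le\frac{e^{n(R-\gamma)}}M\,\E\sum_mQ^{u(m)}(\mathcal{D}_m)\le d^re^{-n\gamma},
\]
since the regions are disjoint and $U$ has at most $d^r$ values. By \eqref{eq:markov}, Lemma \ref{lem:var} and Chebyshev's inequality,
\[
\Pr\Big[B+\sum_iZ_i>n(R-\gamma)\Big]\le\frac{D_n+1}{n\gamma'}+\frac{v_n(L/r)}{\gamma^2}+\Pr\big[I_n(\vect{P}^U)\ge R-2\gamma-\gamma'\big].
\]
As $U$ is independent of $\Xi$, conditioning on $U$ shows that the last probability is at most $1-F_n(R-2\gamma-\gamma')$. Adding the two bounds completes the proof. \done

In the other direction we adapt Shannon's random coding bound \cite{Shannon}.

\begin{lemma}[Achievability Bound]\label{lem:dir}
Let $\frac1n\sum_ic(P_i)\le\Gamma-\beta$ with $\beta>0$, and let $R,\gamma>0$. There is a code of length $n$ and size $\lceil e^{nR}\rceil$ with
\[
\varepsilon_n\le\Pr[I_n(\vect{P})<R+4\gamma]+\frac{v_n(0)}{\gamma^2}+\frac{\Delta_n+1}{n\gamma}+2e^{-n\gamma}+\frac{\max_xc(x)^2}{n\beta^2}.
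\]
\end{lemma}
(Proof)~~Draw the codewords independently from $P_{X^n}=\prod_iP_i$. Put $\imath(\vect{x};\vect{y}):=\log\big(P_{X^n|Y^n}(\vect{x}|\vect{y})/P_{X^n}(\vect{x})\big)$. The decoder looks for a unique message whose codeword has $\imath>n(R+\gamma)$. A codeword that was not sent passes this test with probability at most $e^{-n(R+\gamma)}$. The expected error probability is therefore at most
\begin{align}
\Pr[\imath(X^n;Y^n)\le n(R+\gamma)]+e^{-n\gamma}. \label{eq:shannon}
\end{align}
Take $U$ constant in \eqref{eq:Z}. Then $\imath(X^n;Y^n)=\sum_iZ_i-B_1-B_2$, where
\[
B_1:=\log\frac{\prod_iP_{X_i|Y_i\Xi}(X_i|Y_i,\Xi)}{P_{X^n|Y^n\Xi}(X^n|Y^n,\Xi)},\qquad
B_2:=\log\frac{P_{X^n|Y^n\Xi}(X^n|Y^n,\Xi)}{P_{X^n|Y^n}(X^n|Y^n)}.
\]
Since $\E e^{B_1}\le1$, we have $\Pr[B_1>n\gamma]\le e^{-n\gamma}$. Since $\E e^{-B_2}\le1$ and $\E B_2\le\Delta_n$, \eqref{eq:markov} gives $\Pr[B_2>n\gamma]\le(\Delta_n+1)/(n\gamma)$. By Lemma \ref{lem:var} with $\sigma=0$, the event $\frac1n\sum_iZ_i\le I_n(\vect{P})-\gamma$ has probability at most $v_n(0)/\gamma^2$. So \eqref{eq:shannon} is bounded by the first four terms of the claim.

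Finally, replace each codeword that violates the cost constraint by $(x_0,\dots,x_0)$, and keep the decoder. This raises the error probability by at most the fraction of replaced codewords. By Chebyshev's inequality, the expected fraction is at most the last term. \done

\section{Proofs of the Theorems}\label{sec:proofs}

In the first two subsections, an auxiliary variable $\Xi$ as in Sect.\ \ref{sec:oneshot} is given for each $n$.

\subsection{Converse Part}

\begin{proposition}\label{pr:conv}
Suppose that $\tau_n\to0$ and $D_n\le n\eta$. Then $C(\varepsilon)\le C^*(\varepsilon+\delta)+\eta/\delta$ for $0<\delta<1-\varepsilon$. If $\eta=0$, then $C(\varepsilon)\le C^*(\varepsilon)$.
\end{proposition}
(Proof)~~Let $R$ be $\varepsilon$-achievable, and fix $\gamma,\gamma'>0$. For large $n$ the corresponding codes have rate at least $R-\gamma$. Apply Lemma \ref{lem:conv} with $r=\lceil\sqrt n\rceil$, so that $v_n(L/r)\to0$ and $d^re^{-n\gamma}\to0$. Since $F_n$ is nondecreasing,
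\[
\limsup_{n\to\infty}F_n(R-3\gamma-\gamma')\le\varepsilon+\eta/\gamma'.
\]
Take $\gamma'=\eta/\delta$ if $\eta>0$ and $\gamma'=\gamma$ if $\eta=0$, and let $\gamma\downarrow0$. \done

\subsection{Direct Part}

\begin{proposition}\label{pr:dir}
Suppose that $\tau_n\to0$ and $\Delta_n=o(n)$. Then $C(\varepsilon)\ge C^*(\varepsilon)$.
\end{proposition}
(Proof)~~Let $\limsup_nF_n(R)\le\varepsilon$. For each $n$ choose an admissible $\vect{P}$ with $\Pr[I_n(\vect{P})<R]\le F_n(R)+1/n$. Fix $t\in(0,1)$ and put $P_i':=(1-t)P_i+t\delta_{x_0}$, where $\delta_{x_0}$ is the point mass. The average cost of $\vect{P}'$ is at most $\Gamma-t(\Gamma-c(x_0))$, and concavity gives $I_n(\vect{P}')\ge I_n(\vect{P})-tL$. By Lemma \ref{lem:dir}, the rate $R-tL-4\gamma$ is $\varepsilon$-achievable whenever it is positive. Since $C(\varepsilon)\ge0$, letting $t,\gamma\downarrow0$ yields $C(\varepsilon)\ge R$. \done

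With $\Xi=S^n$, the two propositions prove Theorem \ref{th:general}.

\subsection{Reduction to a Single Letter}

In this subsection $V_i=W_{S_i}$, and either $\vect{S}$ is stationary or $\vect{W}$ is almost periodic. State-insensitivity is not used. In the almost periodic case, $J$ has the properties in Lemma \ref{lem:J} by Lemma \ref{lem:cont}. In both cases
\begin{align}
\frac1n\sum_{i=1}^n\delta_{a^i}\to dg\quad\text{weakly}, \label{eq:equi}
\end{align}
because every limit point is invariant under $a$, and hence under all of $G$.

\begin{lemma}\label{lem:limit}
Let $\vect{P}^{(n)}\in\PX^n$. Suppose that, along a subsequence, the measures $\nu_n:=\frac1n\sum_i\delta_{(a^i,P_i^{(n)})}$ on $G\times\PX$ converge weakly to $\nu$. Then, along that subsequence, $I_n(\vect{P}^{(n)})\to\int J\,d\nu$ in probability.
\end{lemma}
(Proof)~~See Appendix \ref{app:spectral}. \done

\begin{proposition}\label{pr:single}
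If $\vect{S}$ is stationary or $\vect{W}$ is almost periodic, and $V_i=W_{S_i}$, then $C^*(\varepsilon)=\max_pq_\varepsilon(J[p])$ for all $\varepsilon\in[0,1)$.
\end{proposition}
(Proof)~~We first find a schedule with $q_\varepsilon(J[p])\ge C^*(\varepsilon)$. By \eqref{eq:Cstar}, there are $n_1<n_2<\cdots$ and admissible $\vect{P}^{(n_j)}$ such that
\[
\Pr\big[I_{n_j}(\vect{P}^{(n_j)})<C^*(\varepsilon)-1/j\big]\le\varepsilon+1/j .
\]
Since $G\times\PX$ is compact, we may assume that $\nu_{n_j}\to\nu$. By \eqref{eq:equi}, the first marginal of $\nu$ is $dg$. Define $p(g):=\int P\,\nu(dP|g)$. This is a schedule, because $\int c(p(g))\,dg=\int c(P)\,d\nu\le\Gamma$. Concavity gives $J[p]\ge\int J\,d\nu$. For $R<C^*(\varepsilon)$, Lemma \ref{lem:limit} now yields
\[
\Pr[J[p]<R]\le\Pr\Big[\int J\,d\nu<R\Big]\le\liminf_{j\to\infty}\Pr\big[I_{n_j}(\vect{P}^{(n_j)})<R\big]\le\varepsilon .
\]
Hence $q_\varepsilon(J[p])\ge C^*(\varepsilon)$.

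Conversely, let $p$ be any schedule and let $t>0$. There is a continuous $p':G\to\PX$ with $\int c(p')\,dg<\Gamma$ and $\int\|p-p'\|\,dg\le t$. To construct it, mix $p$ with a small amount of $\delta_{x_0}$, approximate the result in $L^1$ by a continuous $\mathbb{R}^d$-valued function, and project onto the simplex. Put $P_i^{(n)}:=p'(a^i)$. By \eqref{eq:equi}, $\vect{P}^{(n)}$ is admissible for large $n$, and $\nu_n$ converges to the image of $dg$ under $g\mapsto(g,p'(g))$. By Lemma \ref{lem:limit}, $I_n(\vect{P}^{(n)})\to J[p']$ in probability. For $R<q_\varepsilon(J[p])-b\sqrt t$, we obtain from \eqref{eq:Jcont} that
\[
\limsup_{n\to\infty}F_n(R)\le\Pr[J[p']\le R]\le\Pr\big[J[p]<q_\varepsilon(J[p])\big]\le\varepsilon .
\]
Letting $t\downarrow0$ gives $C^*(\varepsilon)\ge q_\varepsilon(J[p])$. \done

Theorem \ref{th:main} follows from Theorem \ref{th:general} and Proposition \ref{pr:single}. So does Theorem \ref{th:ap}, in view of Lemma \ref{lem:ins}(c).

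\subsection{Proof of Theorem \ref{th:hidden}}\label{sec:hidden}

Group the letters into blocks of length $k$. This gives a channel of the form \eqref{eq:model} with states $\tilde S_j$. Its $\varepsilon$-capacity is $kC(\varepsilon)$, because any code can be padded with fewer than $k$ copies of $x_0$. Let $\Xi$ be a random variable that generates $\mathcal{T}$ up to null sets. Then $V_j$ is the channel attached to $\rho_j$, and Proposition \ref{pr:single}, applied to $(\rho_j)$, gives $C^*(\varepsilon)=kC_k(\varepsilon)$.

We check the hypotheses of Propositions \ref{pr:conv} and \ref{pr:dir} for $n$ blocks. Since $\mathcal{T}\subseteq\sigma(S_{N+1}^\infty)$ for every $N$,
\[
H(S^N|\Xi)\ge H(S^N|S_{N+1}^\infty)=\sum_{i=1}^NH(S_i|S_{i+1}^\infty)=N\bar H .
\]
It follows that
\begin{align*}
D_n&=\sum_{j=1}^nH(\tilde S_j|\Xi)-H(S^{nk}|\Xi)\le nH(S^k)-nk\bar H=nk\eta_k,\\
\Delta_n&\le I(\Xi;S^{nk})\le H(S^{nk})-nk\bar H=o(n).
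\end{align*}
The first bound on $\Delta_n$ holds because $\Xi$ is independent of the input and the output given $S^{nk}$. Furthermore, by the reverse martingale convergence theorem,
\[
I(\tilde S_1;\tilde S_{j+1}|\Xi)\le H(\tilde S_1|\mathcal{T})-H(\tilde S_1|S_{jk+1}^\infty)\to0\qquad(j\to\infty).
\]
By stationarity, $\tau_n\to0$. The two propositions now give \eqref{eq:sandwich}.

For $0<\delta<\varepsilon$, \eqref{eq:sandwich} implies $C(\varepsilon-\delta)-\eta_k/\delta\le C_k(\varepsilon)\le C(\varepsilon)$. This proves convergence at continuity points. If $T$ is weakly mixing, so is $T^k$ \cite{Walters}, and so is its factor $(\rho_j)$. For that process $\Lambda=\{1\}$ and each $A_1(P)$ is constant, so $C_k$ does not depend on $\varepsilon$. Hence $C(\varepsilon)\le C_k(0)+\eta_k/\delta\le C(0)+\eta_k/\delta$, and $k\to\infty$ gives $C(\varepsilon)=C(0)$. \done

\appendices

\section{Proofs of Lemmas \ref{lem:cont} and \ref{lem:ins}}\label{app:basic}

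\emph{Lemma \ref{lem:cont}:} We may assume $t\le1$. If $\|P-P'\|\le t$, write $P=(1-t)P_0+tP_1$ and $P'=(1-t)P_0+tP_1'$. Conditioning on the binary variable that selects the part shows that both mutual informations lie in $(1-t)I(P_0,V)+[0,\,tL+h(t)]$. In the second case write $V=(1-t)V_0+tV_1$ and $V'=(1-t)V_0+tV_1'$. The selector is now independent of the input, and both values lie in $(1-t)I(P,V_0)+[-h(t),\,tL]$. Finally, $tL+h(t)\le b\sqrt t$. \done

\emph{Lemma \ref{lem:ins}:} In case (a), $I(X^n;S^n|Y^n)=0$. For the other cases, let $K_i$ be a finite-valued function of $S_i$. Independent input letters satisfy $H(X^n|Y^nS^n)=\sum_iH(X_i|Y_iS_i)$. Also $H(X^n|Y^n)\le H(K^n|Y^n)+\sum_iH(X_i|Y_iK_i)$. Therefore
\begin{align}
I(X^n;S^n|Y^n)\le H(K^n|Y^n)+\sum_{i=1}^n\big[I(X_i;Y_iS_i)-I(X_i;Y_iK_i)\big]. \label{eq:quant}
\end{align}

In case (b), take refining finite-valued maps $\kappa_m$ that generate the $\sigma$-field of $\mathcal{S}$, and put $K_i=\kappa_m(S_i)$. By assumption, the first term of \eqref{eq:quant} is $o(n)$ uniformly in the input. By stationarity, the $i$-th summand is $\varphi_m(P_{X_i})$ for a function $\varphi_m$ that does not depend on $i$. This function is continuous by Lemma \ref{lem:cont}, and it decreases pointwise to zero as $m\to\infty$ by martingale convergence. By Dini's theorem the convergence is uniform on $\PX$, which proves the claim.

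In case (c), fix $t>0$. Partition $\Theta$ into finitely many Borel cells such that corresponding rows of $W_{\theta,g}$ and $W_{\theta',g}$ are within distance $t$, for all $g$, whenever $\theta$ and $\theta'$ share a cell. Let every $K_i$ be the cell of $\theta$. The first term of \eqref{eq:quant} is bounded in $n$. Given $K_i$, the channel at time $i$ is an average over the cell, so each summand is at most $b\sqrt t$ by Lemma \ref{lem:cont}. Since $t$ is arbitrary, the claim follows. \done

\section{Proofs of Lemmas \ref{lem:J} and \ref{lem:limit}}\label{app:spectral}

In the almost periodic case, $J$ is continuous in $(g,P)$ by Lemma \ref{lem:cont}, and $I_n(\vect{P}^{(n)})=\int J\,d\nu_n$. Lemma \ref{lem:limit} then holds for each value of $\theta$. From now on let $\vect{S}$ be stationary.

Let $f$ belong to the real linear span of the constant $1$ and the variables $I(P,W_{S_0})$. Let $f_\lambda$ be its projection on the eigenspace of $\lambda$, and put $(\mathsf{J}f)(g):=\sum_{\lambda\in\Lambda}g_\lambda f_\lambda$. The map $\mathsf{J}$ is a linear contraction into $L^2(\Pr\times dg)$, and $\mathsf{J}1=1$.

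Let $u_{n,i}\in[0,1]$ be nonrandom weights such that $\mu_n:=\frac1n\sum_iu_{n,i}\delta_{a^i}$ converges weakly to $\mu$ along a subsequence. By \eqref{eq:equi}, $\mu\le dg$. We claim that, along this subsequence,
\begin{align}
\frac1n\sum_{i=1}^nu_{n,i}\,f\circ T^i\to\int_G\mathsf{J}f\,d\mu\quad\text{in }L^2. \label{eq:weighted}
\end{align}
The remainder $f':=f-\sum_\lambda f_\lambda$ is orthogonal to all eigenfunctions, so its spectral measure has no atoms. Wiener's theorem (cf.\ \cite{Walters}) states that the correlations $r_l:=\E[(f'\circ T^l)\overline{f'}]$ then satisfy $\frac1n\sum_{l=0}^{n-1}|r_l|\to0$. Hence, whatever the weights are,
\[
\E\Big|\frac1n\sum_iu_{n,i}\,f'\circ T^i\Big|^2\le\frac2n\sum_{l=0}^{n-1}|r_l|\to0 .
\]
For a single eigenvalue,
\[
\frac1n\sum_iu_{n,i}\,f_\lambda\circ T^i=f_\lambda\int g_\lambda\,d\mu_n\to f_\lambda\int g_\lambda\,d\mu .
\]
The eigenvalues outside a finite set $\Lambda'$ contribute at most $(\sum_{\lambda\notin\Lambda'}\E|f_\lambda|^2)^{1/2}$ in $L^2$ norm to either side of \eqref{eq:weighted}. On the left this follows from the triangle inequality, and on the right from the Cauchy--Schwarz inequality and $\mu\le dg$. Enlarging $\Lambda'$ proves \eqref{eq:weighted}.

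\emph{Lemma \ref{lem:J}:} Let $f\ge0$. Apply \eqref{eq:weighted} with $u_{n,i}=u(a^i)$, where $u$ runs through a countable dense set of continuous functions $G\to[0,1]$. Almost surely, $\int u\,\mathsf{J}f\,dg$ is real and nonnegative for all these $u$. Hence $\mathsf{J}f\ge0$ almost everywhere, and so $\mathsf{J}$ preserves linear inequalities.

For rational $P,P'$ and rational mixing weights, the three asserted properties are countably many linear inequalities. They hold for $I(P,W_{S_0})$, and therefore they hold for $J$ outside one null set. Off this set extend $J$ to all $P$ by continuity, and on it put $J=0$. Since $\mathsf{J}$ is a contraction, the extension agrees almost everywhere with \eqref{eq:J} for each $P$. \done

\emph{Lemma \ref{lem:limit}:} Fix $t>0$. Choose a finite continuous partition of unity $\{\phi_l\}$ on $\PX$ and points $Q_l$ such that $\|P-Q_l\|\le t$ whenever $\phi_l(P)>0$. By Lemmas \ref{lem:cont} and \ref{lem:J}, the quantities $I_n(\vect{P}^{(n)})$ and $\int J\,d\nu$ are within $b\sqrt t$ of
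\[
\sum_l\frac1n\sum_i\phi_l(P_i^{(n)})\,I(Q_l,W_{S_i})\qquad\text{and}\qquad\sum_l\int\phi_l(P)J(g,Q_l)\,d\nu,
\]
respectively. For each $l$ apply \eqref{eq:weighted} with $u_{n,i}=\phi_l(P_i^{(n)})$. The limit $\mu$ is the first marginal of $\phi_l(P)\,\nu(dg,dP)$, so the first sum converges to the second in $L^2$. Letting $t\downarrow0$ completes the proof. \done

\section{Proof of Corollary \ref{cor:ends}}\label{app:ends}

A constant schedule $P$ has $J[P]=A_1(P)$, since $\int g_\lambda\,dg=0$ for $\lambda\ne1$. This gives ``$\ge$'' in \eqref{eq:zero}. Conversely, let $J[p]\ge R$ almost surely. From $A_\lambda(P)\circ T=\lambda A_\lambda(P)$ we get $J[p(a^j\,\cdot)]=J[p]\circ T^{-j}\ge R$ almost surely. By concavity, the average $p_N:=\frac1N\sum_{j=1}^Np(a^j\,\cdot)$ also satisfies $J[p_N]\ge R$. Moreover, $p_N\to\bar P:=\int p\,dg$ in $L^1(dg)$. This follows from \eqref{eq:equi} for continuous $p$, and by approximation in general. By \eqref{eq:Jcont}, $A_1(\bar P)\ge R$ almost surely. Since $c(\bar P)\le\Gamma$, taking an optimal $p$ and $R=C(0)$ proves \eqref{eq:zero}.

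Since $q_\varepsilon(Z)\uparrow\esssup Z$ as $\varepsilon\uparrow1$, the left-hand side of \eqref{eq:one} equals $\sup_p\esssup J[p]$. By \eqref{eq:Jcont} we may restrict $p$ to a countable $L^1$-dense set, and then the two suprema can be interchanged. For each realization, the supremum of $J[p]$ over this set equals the supremum over all schedules. Without a cost constraint, the latter is $\int\max_PJ(g,P)\,dg$, as one sees by letting $p(g)$ be the best point of a fine finite net in $\PX$. \done

\section{Proofs of Lemmas \ref{lem:pin} and \ref{lem:var}}\label{app:oneshot}

\emph{Lemma \ref{lem:pin}:} Let $N_1,N_2,\dots$ be independent uniform positions in $\{1,\dots,n\}$, independent of $X^n$. Put $U_t:=(X_{N_1},\dots,X_{N_t})$ and $H_t:=\frac1n\sum_iH(X_i|U_t,N^t)\in[0,L]$. Then
\[
H_t-H_{t+1}=\frac1{n^2}\sum_{i,j}I(X_i;X_j|U_t,N^t).
\]
This difference is at most $L/r$ for some $0\le t<r$. Fix a value of $N^t$ for which the conditional sum is at most its mean, and take $U=U_t$. \done

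\emph{Lemma \ref{lem:var}:} Condition on $U=u$ and $\Xi=\xi$. Then $X^n$ and $S^n$ are independent, and $(X_i,Y_i)$ has distribution $P_i^u\times V_i$. Hence $Z_i$ has mean $I(P_i^u,V_i)$. By \eqref{eq:Z}, $Z_i$ is the difference of the logarithms of a posterior and a prior probability of $X_i$. Both logarithms are nonpositive, and each has fourth moment at most $d\max_{0<t\le1}t\log^4t=d(4/e)^4<5d$. Thus $\E Z_i^4\le10d$, and the variance of $Z_i$ is at most $\sqrt{10d}$.

For $i\ne j$, let $\mu$ be the joint distribution of $(X_i,Y_i)$ and $(X_j,Y_j)$, and let $\mu'$ be the product of its two marginals. The two pairs are obtained from $(X_i,S_i)$ and $(X_j,S_j)$ through independent channels. By data processing,
\[
D(\mu\|\mu')\le e_{ij}:=I(X_i;X_j|U=u)+I(S_i;S_j|\Xi=\xi).
\]
The Cauchy--Schwarz and Pinsker inequalities give
\[
|\mathrm{Cov}(Z_i,Z_j)|\le\Big(\int Z_i^2Z_j^2\,d(\mu+\mu')\Big)^{1/2}\Big(\int d|\mu-\mu'|\Big)^{1/2}
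\le\sqrt{20d}\,(2e_{ij})^{1/4}\le6\sqrt d\,e_{ij}^{1/4}.
\]
Sum over $i$ and $j$, divide by $n^2$, and average over $(u,\xi)$. The concavity of $e\mapsto e^{1/4}$ yields the claim. \done

\end{document}
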